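\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dW}{\mathrm{d}_W}
\newcommand{\dTV}{\mathrm{d}_{TV}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Cov}{Cov}

\title{A short proof of Gaussian and Poisson approximation for simplex counts
in high-dimensional $\ell_\infty$ Vietoris--Rips complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

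\begin{abstract}
\noindent
We give a short proof, with improved rates, of Grygierek's Gaussian and Poisson
approximation theorems for the number of $k$-simplices in the uniform-norm
Vietoris--Rips complex of a stationary Poisson process in
$[-\frac12,\frac12]^d$. The proof uses Mecke's formula, the classical Stein
equations and one volume computation. It also shows that, for fixed $k$ and a
radius tending to zero as $d\to\infty$, the standardized count is
asymptotically Gaussian whenever the mean tends to infinity, and the count is
asymptotically Poisson whenever the mean has a finite positive limit.
\end{abstract}

\section{Introduction}

Random geometric complexes serve as null models in topological data analysis,
and their face numbers are among the most basic statistics attached to them;
see \cite{BK18} for a survey. When the dimension of the ambient space grows, a
limit theorem for these numbers requires control of constants that are
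harmless in fixed dimension.

Let $\eta$ be a Poisson point process of constant intensity $t\in(0,\infty)$ in
$W:=[-\frac12,\frac12]^d$, and let $\delta\in(0,\frac14)$ and $k\ge1$. We call
$S\subset W$ a \emph{$k$-simplex} if $|S|=k+1$ and $\diam S\le\delta$, the
diameter being taken in the uniform norm. For a finite set $\chi\subset W$ let
$f_k(\chi)$ be the number of $k$-simplices contained in $\chi$. Then
\[
  F:=f_k(\eta)
\]
is the $k$-th entry of the $\mathbf f$-vector of the Vietoris--Rips complex of
$\eta$ with radius $\delta$. We write
\[
  \lambda:=\E[F],\qquad \sigma^2:=\V[F],\qquad
  \widetilde F:=\frac{F-\lambda}{\sigma},\qquad \rho:=t\delta^d.
\]
In all asymptotic statements $k$ is fixed, $d\to\infty$, and $t$ and $\delta$
depend on $d$.

Grygierek \cite[Theorems 1.3 and 1.4]{Gry19} obtained rates for the Gaussian
and the Poisson approximation of $F$, assuming $d\delta\to0$. His proof applies
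second-order Poincar\'e inequalities, in the Gaussian case that of
\cite{LPS16}. It requires a decomposition of the moments of $U$-statistics up
to order four, bounds for the resulting integrals, and an exact evaluation of
the integrals in the variance. We avoid all of these steps. The only quantity
we need to bound from above is a first moment: the expected number of simplices
created by inserting at most $2k+1$ given points.

\subsection{Main results}

We begin with the estimates for the expectation and the variance that enter the
rates. The first is \cite[Lemma 1.1]{Gry19}, and we include a proof. The second
takes the place of the two-sided variance estimate \cite[Lemma 1.2]{Gry19},
which we do not need.

\begin{lemma}\label{lem:exp}
For all $d,k\ge1$, $t>0$ and $\delta\in(0,\frac14)$,
\[
  (1-2\delta)^d\,\frac{t\rho^k(k+1)^d}{(k+1)!}
  \le\lambda\le\frac{t\rho^k(k+1)^d}{(k+1)!}.
\]
\end{lemma}

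\begin{lemma}\label{lem:var}
For all $d,k\ge1$, $t>0$ and $\delta\in(0,\frac14)$ we have
$\sigma\ge\sqrt\lambda$ and $\sigma\ge(k+1)\lambda/\sqrt t$.
\end{lemma}

Let $\cN(0,1)$ be a standard Gaussian variable and $\cP(\theta)$ a Poisson
variable with mean $\theta$. The Wasserstein distance $\dW$ and the total
variation distance $\dTV$ are recalled in Section~\ref{sec:stein}.

\begin{theorem}[Gaussian Approximation]\label{thm:gauss}
Let $d,k\ge1$, $t>0$ and $\delta\in(0,\frac14)$. If $\rho\le1$, then
\begin{equation}\label{eq:sparse}
  \dW(\widetilde F,\cN(0,1))\le4^{k+1}(k+1)^d\,\lambda^{-1/2},
\end{equation}
and if $\rho\le2^{-d}$ the factor $(k+1)^d$ may be omitted. For every value of
$\rho$,
\begin{equation}\label{eq:dense}
  \dW(\widetilde F,\cN(0,1))
  \le4^{k+1}k!\,(1-2\delta)^{-d}\max\{1,\rho^{-k}\}\,t^{-1/2}.
\end{equation}
In particular, if $k$ is fixed, $\delta\to0$ and $\lambda\to\infty$ as
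$d\to\infty$, then $\widetilde F$ converges in distribution to $\cN(0,1)$.
\end{theorem}

\begin{theorem}[Poisson Approximation]\label{thm:poisson}
Let $d,k\ge1$, $t>0$, $\delta\in(0,\frac14)$ and $\theta\in(0,\infty)$. Then
\begin{equation}\label{eq:poisson}
  \dTV(F,\cP(\theta))\le2|\lambda-\theta|+|\sigma^2-\theta|.
\end{equation}
Moreover, if $k$ is fixed, $\delta\to0$ and $\lambda\to\theta$ as
$d\to\infty$, then $\sigma^2\to\theta$ and $F$ converges in distribution to
$\cP(\theta)$.
\end{theorem}

\begin{remark}
These bounds contain \cite[Theorems 1.3 and 1.4]{Gry19}. Assume $d\delta\to0$,
as is done there, or merely that $d\delta$ is bounded. Then
$(1-2\delta)^{-d}\le e^{4d\delta}$ is bounded, and the Gaussian rates compare
as follows.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|l|l}
  &\text{\cite[Theorem 1.3]{Gry19}}&\text{Theorem~\ref{thm:gauss}}\\ \hline
  \rho\to0,\ k\le3
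    &\cO\bigl(\lambda^{-1/2}(k+1)^{3d/2}2^d\bigr)
    &\cO\bigl(\lambda^{-1/2}(k+1)^d\bigr)\\
  \rho\to0,\ k\ge3
    &\cO\bigl(\lambda^{-1/2}(k+1)^{2d}\bigr)
    &\cO\bigl(\lambda^{-1/2}(k+1)^d\bigr)\\
  \rho\to c\in(0,\infty]
    &\cO\bigl(t^{-1/2}(1+\frac1{k^2+2k})^d2^d\bigr)
    &\cO\bigl(t^{-1/2}\bigr)
\end{array}
\]
The Poisson bound of \cite{Gry19} consists, up to constants, of the two terms
in \eqref{eq:poisson} and a third non-negative term. The last assertions of the
two theorems confirm the prediction of \cite[Conjecture 1.6]{Gry19} that the
limit theorems need no additional growth condition on $t$. We do not claim that
the factor $(k+1)^d$ in \eqref{eq:sparse} is optimal.
\end{remark}

The closest later work we know of is that of Bonnet, Hirsch, Rosen and Willhalm
\cite{BHRW23}. They prove Gaussian and Poisson limit theorems for a much larger
class of functionals on the torus, in the sparse regime $\rho^{1/d}\to0$. Their
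central limit theorems use dependency graphs and come without rates.

Our method has classical sources. Removing first the summands that overlap one
object, and then those that overlap an intersecting pair, is the idea of
Barbour, Karo\'nski and Ruci\'nski \cite{BKR89} for subgraph counts in
Erd\H{o}s--R\'enyi graphs. We carry it out directly on the Poisson process,
where Mecke's formula supplies the required independence. The argument can also
be read as a zero-bias coupling in the sense of \cite{GR97}. Palm calculus is
combined with normal approximation in \cite{CRX21}, where the Kolmogorov
distance is bounded by five terms involving second moments and covariances. The
bounds for Poisson $U$-statistics in \cite{RS13} involve products of four
kernels. By comparison, monotonicity of $f_k$ leaves us with a single error
term, whose first moment is all we need. The Poisson half of our argument is
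the standard ``variance minus mean'' estimate for monotone couplings
\cite[Chapter 2]{BHJ92}; see \cite{DST16,PS21} for bounds of this kind for
$U$-statistics.

Section~\ref{sec:prelim} states the three textbook facts that we use.
Section~\ref{sec:deletion} derives the approximation inequalities, and
Section~\ref{sec:proofs} adds the geometry and completes the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Mecke's formula and difference operators}

We regard $\eta$ as a random finite subset of $W$. Its cardinality $|\eta|$ is
Poisson distributed with mean $t$. The multivariate Mecke formula
\cite[Theorems 4.4 and 4.5]{LP18} says that, for $m\ge1$ and every non-negative
measurable function $u$ of two finite sets,
\begin{equation}\label{eq:mecke}
  \E\sum_{A\subseteq\eta,\,|A|=m}u(A,\eta\setminus A)
  =\frac{t^m}{m!}\int_{W^m}\E\bigl[u(\{y_1,\dots,y_m\},\eta)\bigr]
   \dd y_1\cdots\dd y_m.
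\end{equation}
The right-hand side does not change if $u$ is replaced by the function
$(A,\chi)\mapsto\E[u(A,\eta)]$. Summing over $m$, the case $m=0$ being trivial,
we obtain
\begin{equation}\label{eq:copy}
  \E\sum_{A\subseteq\eta}u(A,\eta\setminus A)
  =\E\sum_{A\subseteq\eta}u(A,\eta'),
\end{equation}
where $\eta'$ is an independent copy of $\eta$. By linearity, \eqref{eq:copy}
holds for signed $u$ whenever it gives a finite value for $|u|$. All sums below
are absolutely bounded by polynomials in $|\eta|$ and $|\eta'|$, so this
condition is always met.

For a finite set $A\subset W$ let $D_AF:=f_k(\eta\cup A)-f_k(\eta)$ be the
number of $k$-simplices created by inserting $A$, and put
\[
  M:=\sup\bigl\{\E[D_AF]:A\subset W,\ |A|\le2k+1\bigr\}.
\]

\subsection{Stein's method}\label{sec:stein}

The distance $\dW(X,Y)$ is the supremum of $|\E[h(X)]-\E[h(Y)]|$ over all
$1$-Lipschitz functions $h:\RR\to\RR$. For variables with values in
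$\NN_0=\{0,1,\dots\}$, the distance $\dTV(X,Y)$ is the same supremum over
indicators of subsets of $\NN_0$. Convergence in either distance implies
convergence in distribution. The standard bounds for the solutions of the two
Stein equations give the following statements; see \cite[Lemma 2.4]{CGS11} and
\cite[Lemma 1.1.1]{BHJ92}, respectively.

\begin{lemma}\label{lem:stein}
For every integrable random variable $X$,
\[
  \dW(X,\cN(0,1))\le\sup_\varphi\bigl|\E[X\varphi(X)-\varphi'(X)]\bigr|,
\]
where $\varphi$ runs over the bounded differentiable functions on $\RR$ whose
derivative is bounded and $2$-Lipschitz.
\end{lemma}

\begin{lemma}\label{lem:chen}
For every integrable $\NN_0$-valued random variable $X$ and every $\theta>0$,
\[
  \dTV(X,\cP(\theta))\le\sup_g\bigl|\E[\theta g(X+1)-Xg(X)]\bigr|,
\]
where $g$ runs over the functions on $\NN_0$ with $|g(j)|\le1$ and
$|g(j+1)-g(j)|\le1$ for all $j$.
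\end{lemma}

\section{Deletion identities for simplex counts}\label{sec:deletion}

For $A\subseteq\eta$ put $F^A:=f_k(\eta\setminus A)$, so that $F-F^A$ is the
number of $k$-simplices of $\eta$ that meet $A$. We write $\sum_S$ for the sum
over the $k$-simplices of $\eta$, and $\sum_{S\sim T}$ for the sum over ordered
pairs of them with $S\cap T\ne\emptyset$, the case $S=T$ included.

\begin{lemma}\label{lem:deletion}
For every $g:\NN_0\to\RR$ of at most linear growth,
\begin{align}
  \E\sum_Sg(F^S)&=\lambda\,\E[g(F)],\label{eq:one}\\
  \E\sum_S(F-F^S)&=\sigma^2,\label{eq:var}\\
  \E\sum_{S\sim T}g(F^{S\cup T})&=\sigma^2\,\E[g(F)],\label{eq:two}\\
  \E\sum_{S\sim T}(F-F^{S\cup T})&\le\sigma^2M.\label{eq:error}
\end{align}
\end{lemma}

\begin{proof}
Identity \eqref{eq:one} is \eqref{eq:copy} with
$u(A,\chi)=\mathbf 1\{A\text{ is a $k$-simplex}\}\,g(f_k(\chi))$. For $g(x)=x$
it reads $\E\sum_SF^S=\lambda^2$. Since $\sum_SF=F^2$, this gives
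\eqref{eq:var}.

Let $w(A)$ be the number of ordered pairs of intersecting $k$-simplices with
union $A$. It depends on $A$ alone and vanishes for $|A|>2k+1$. Each $S$ has
exactly $F-F^S$ partners $T$, so \eqref{eq:var} says that
$\E\sum_{A\subseteq\eta}w(A)=\sigma^2$. Grouping the pairs by their union and
applying \eqref{eq:copy}, we get
\begin{align*}
  \E\sum_{S\sim T}g(F^{S\cup T})
    &=\E\sum_{A\subseteq\eta}w(A)\,g(f_k(\eta')),\\
  \E\sum_{S\sim T}(F-F^{S\cup T})
    &=\E\sum_{A\subseteq\eta}w(A)\bigl(f_k(\eta'\cup A)-f_k(\eta')\bigr).
\end{align*}
Taking the expectation over $\eta'$ first yields \eqref{eq:two} and
\eqref{eq:error}.
\end{proof}

Every simplex meets itself, so $F-F^S\ge1$, and \eqref{eq:var} shows that
$\sigma^2\ge\lambda>0$.

\begin{proposition}\label{prop:main}
For every $\theta>0$,
\[
  \dW(\widetilde F,\cN(0,1))\le\frac{2M}{\sigma}
  \qquad\text{and}\qquad
  \dTV(F,\cP(\theta))\le|\lambda-\theta|+\sigma^2-\lambda.
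\]
\end{proposition}

\begin{proof}
Let $\varphi$ be as in Lemma~\ref{lem:stein} and set
$g(x):=\sigma^{-1}\varphi((x-\lambda)/\sigma)$. Then $g'$ is Lipschitz with
constant $2\sigma^{-3}$. Using \eqref{eq:one}, and again that $S$ has $F-F^S$
partners, we find
\begin{align*}
  \E[\widetilde F\varphi(\widetilde F)]=\E[(F-\lambda)g(F)]
  &=\E\sum_S\bigl(g(F)-g(F^S)\bigr)\\
  &=\E\sum_{S\sim T}\int_0^1g'\bigl(F^S+s(F-F^S)\bigr)\dd s.
\end{align*}
On the other hand, \eqref{eq:two} applied to $g'$ gives
\[
  \E[\varphi'(\widetilde F)]=\sigma^2\,\E[g'(F)]
  =\E\sum_{S\sim T}g'(F^{S\cup T}).
\]
Since $F^{S\cup T}\le F^S\le F$, the arguments of $g'$ in these two sums differ
by at most $F-F^{S\cup T}$. Hence, by \eqref{eq:error},
\[
  \bigl|\E[\widetilde F\varphi(\widetilde F)-\varphi'(\widetilde F)]\bigr|
  \le\frac2{\sigma^3}\,\E\sum_{S\sim T}(F-F^{S\cup T})\le\frac{2M}\sigma.
\]

Now let $g$ be as in Lemma~\ref{lem:chen}. By \eqref{eq:one}, the inequality
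$F^S+1\le F$, and \eqref{eq:var},
\[
  \bigl|\E[\lambda g(F+1)-Fg(F)]\bigr|
  =\Bigl|\E\sum_S\bigl(g(F^S+1)-g(F)\bigr)\Bigr|
  \le\E\sum_S(F-F^S-1)=\sigma^2-\lambda.
\]
As $|g|\le1$, replacing $\lambda$ by $\theta$ on the left costs at most
$|\lambda-\theta|$.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

For $m\ge0$ put $a_m:=\rho^m(m+1)^d$. Because $m+1\le2^m$, we have
\begin{equation}\label{eq:am}
  a_m\le(2^d\rho)^m.
\end{equation}

\subsection{Proof of Lemmas \ref{lem:exp} and \ref{lem:var}: Expectation and
Variance}

For $x\in W$ let $N_m(x)$ be the number of $m$-element sets $B\subseteq\eta$
with $\diam(B\cup\{x\})\le\delta$. The next lemma is our only geometric input.
The volume in it was computed by iterated integration in
\cite[Lemma 4.5]{Gry19}; we use instead the familiar device of singling out the
leftmost point.

\begin{lemma}\label{lem:volume}
For $m\ge0$ and $x\in W$ we have $\E[N_m(x)]\le a_m/m!$, with equality if
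$x\in[-\frac12+\delta,\frac12-\delta]^d$.
\end{lemma}

\begin{proof}
For $m=0$ both sides equal $1$. For $m\ge1$, formula \eqref{eq:mecke} shows
that $\E[N_m(x)]$ is $t^m/m!$ times the volume of $K\cap W^m$, where
\[
  K:=\bigl\{(y_1,\dots,y_m)\in(\RR^d)^m:
  \diam\{x,y_1,\dots,y_m\}\le\delta\bigr\}.
\]
If $d=1$, split $K$, up to a null set, according to which of the $m+1$ points
is leftmost. If it is $x$, all $y_j$ range over $[x,x+\delta]$. If it is $y_i$,
then $y_i$ ranges over $[x-\delta,x]$ and the other $y_j$ over
$[y_i,y_i+\delta]$. Each of the $m+1$ parts therefore has volume $\delta^m$.
For general $d$ the diameter condition is imposed on each coordinate
separately, so $K$ has volume $((m+1)\delta^m)^d=a_m/t^m$. Finally,
$K\subseteq W^m$ if $x\in[-\frac12+\delta,\frac12-\delta]^d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Comparing \eqref{eq:mecke} for $m=k+1$ and for $m=k$ gives
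$\lambda=\frac t{k+1}\int_W\E[N_k(x)]\dd x$. Both bounds now follow from
Lemma~\ref{lem:volume}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
We saw in Section~\ref{sec:deletion} that $\sigma^2\ge\lambda$. By
\eqref{eq:copy},
\[
  \E\bigl[F\,|\eta|\bigr]=\E\sum_S\bigl(k+1+|\eta\setminus S|\bigr)
  =\lambda(k+1+t).
\]
Thus $(k+1)\lambda=\Cov(F,|\eta|)\le\sigma\sqrt t$ by the Cauchy--Schwarz
inequality.
\end{proof}

\subsection{Bounds for the difference operator}

\begin{lemma}\label{lem:M}
We have
\[
  M\le2^{2k+1}\max_{0\le m\le k}a_m
  \qquad\text{and}\qquad
  \sigma^2-\lambda\le2^{k+1}\lambda\max_{1\le m\le k}a_m.
\]
\end{lemma}

\begin{proof}
Fix a finite set $A\subset W$. A simplex counted by $D_AF$ consists of a
non-empty set $J\subseteq A$ and $k+1-|J|$ points of $\eta$. Given $J$ and any
$x\in J$, there are at most $N_{k+1-|J|}(x)$ choices for these points. By
Lemma~\ref{lem:volume},
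\[
  \E[D_AF]\le\sum_{J\subseteq A,\ 1\le|J|\le k+1}a_{k+1-|J|}.
\]
The sum has at most $2^{|A|}$ terms, which proves the first claim. If
$|A|=k+1$, the term $J=A$ equals $1$, and so
$\E[D_AF]-1\le2^{k+1}\max_{1\le m\le k}a_m$. This gives the second claim, since
by \eqref{eq:var} and \eqref{eq:copy}
\[
  \sigma^2-\lambda=\E\sum_S\bigl(f_k(\eta'\cup S)-f_k(\eta')-1\bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Theorems \ref{thm:gauss} and \ref{thm:poisson}: Gaussian
and Poisson Limit}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Proposition~\ref{prop:main} and Lemma~\ref{lem:M} give
\[
  \dW(\widetilde F,\cN(0,1))\le\frac{4^{k+1}}\sigma\max_{0\le m\le k}a_m.
\]
The maximum is at most $(k+1)^d$ if $\rho\le1$, and by \eqref{eq:am} at most
$1$ if $\rho\le2^{-d}$. Together with $\sigma\ge\sqrt\lambda$, this proves
\eqref{eq:sparse} and its refinement. For arbitrary $\rho$, the definition of
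$a_m$ and Lemmas~\ref{lem:exp} and~\ref{lem:var} give
\[
  \max_{0\le m\le k}a_m\le\max\{1,\rho^{-k}\}\,a_k,
  \qquad
  \sigma\ge\frac{(k+1)\lambda}{\sqrt t}\ge\frac{(1-2\delta)^d\sqrt t}{k!}\,a_k,
\]
and \eqref{eq:dense} follows.

For the last assertion, use the refinement of \eqref{eq:sparse} when
$\rho\le2^{-d}$. Otherwise use \eqref{eq:dense} with $t>(2\delta)^{-d}$,
$\rho^{-k}<2^{kd}$ and $(1-2\delta)^{-d}<2^d$. In either case
\[
  \dW(\widetilde F,\cN(0,1))
  \le4^{k+1}\Bigl(\lambda^{-1/2}+k!\,\bigl(2^{2k+3}\delta\bigr)^{d/2}\Bigr),
\]
which tends to zero if $\lambda\to\infty$ and $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
Inequality \eqref{eq:poisson} follows from Proposition~\ref{prop:main}, because
$\sigma^2-\lambda\le|\sigma^2-\theta|+|\lambda-\theta|$. Suppose now that
$\lambda\to\theta$ and $\delta\to0$. Since $t=\rho\delta^{-d}$ and
$(1-2\delta)(k+1)\ge1$, the lower bound in Lemma~\ref{lem:exp} implies
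\[
  (2^d\rho)^{k+1}\le(k+1)!\,\lambda\,\bigl(2^{k+1}\delta\bigr)^d
  \longrightarrow0.
\]
By \eqref{eq:am} and Lemma~\ref{lem:M} we get $0\le\sigma^2-\lambda\to0$. Hence
$\sigma^2\to\theta$, and the right-hand side of \eqref{eq:poisson} tends to
zero.
\end{proof}

\end{document}
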